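# Sizing a fleet of reconfigurable robots in the plane within a constant factor

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study identical robots that move in the plane and assemble to carry loads. Each load has its own pickup point and needs a given number of robots, at most $P$, at the same time. Reconfiguration is instantaneous, there are no time windows, and the horizon is at least twice the longest round trip. We prove that a linear program which ignores synchronization gives the minimum number of robots up to an absolute constant factor. The proof yields a constant-factor approximation algorithm, and the estimate extends to capacities and transport times that depend on the configuration. For independent uniform pickup points, we obtain a closed-form square-root law. Finally, we determine the order of the value of reconfigurability when loads are carried one by one. The largest factor by which reconfiguration divides the fleet size is $\Theta(\log P)$ for arbitrary pickup points, and $\Theta(\sqrt{\log P})$ in expectation for uniform ones. Both orders are reached by arbitrarily large fleets, in contrast with the case of a single loading area.

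*Keywords*: Fleet sizing; Reconfigurability; Robots; Synchronization; Approximation algorithms.

## 1. Introduction

A poly-robot is a vehicle made of elementary robots, called bots, which can separate and regroup between two tasks. Chaikovskaia, Gayon and Quilliot ask how many bots a warehouse needs, and how many are saved by this ability to regroup. In their model, every trip starts from the same loading area and lasts one period. They name more complex topologies and load-dependent transport times as directions for research.

A new difficulty appears when loads wait at different places. Bots that have separated to fetch boxes must meet again, at the same place and time, before they can lift a pallet. Their routes may visit the pallets in incompatible orders, and a late bot delays all its partners. Permanent teams avoid these problems, but large teams then waste effort on small loads, or teams of several sizes travel over the same ground.

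We show that, in the plane and without time windows, the need to meet costs only a constant factor, provided that the horizon allows two round trips. The factor does not depend on the number, the sizes or the positions of the loads. Fleet sizing thus reduces to a static network design problem, from which the value of reconfigurability can be read.

## 2. Literature review

We first review related models, then the tools on which the proofs rely.

### Fleets of reconfigurable robots

For $K$ load types, at most $P$ bots per poly-robot and a single loading area, Chaikovskaia, Gayon and Quilliot prove that reconfiguration saves at most $PK$ bots when demand is given over the whole horizon. The relative saving therefore vanishes for large fleets. They obtain larger savings by tying demands to periods. Bergé et al. (2024) give a $4/3$-approximation for the basic model with reconfiguration. Neither paper involves routing.

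### Routing with synchronization

Tasks that need several vehicles at once are surveyed by Drexl (2012) and Soares et al. (2024); see Zhao et al. (2026) for a recent pickup and delivery model. This literature mostly develops exact methods and heuristics. Smith and Bullo (2009) analyze heterogeneous teams serving random tasks, with constant-factor guarantees on delay in certain asymptotic regimes.

For our problem, classical tools give an $O(\log P)$-approximation. One rounds the sizes to powers of two, builds one tour per size, and splits the tours as in Frederickson et al. (1978). We know of no better earlier guarantee. Theorem 5 shows that no method based on permanent teams can improve its order. For loads of unit size, our square-root law reduces to the classical order of the length of a tour (Few, 1955; Beardwood et al., 1959).

### Network design and geometry of curves

Our linear program is the survivable network relaxation studied by Goemans and Bertsimas (1993). We turn its solution into unsynchronized routes with theorems of Jain (2001) and Bang-Jensen et al. (1995). The latter theorem was applied to routing by Post and Swamy (2015).

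Lemma 4 is an elementary version of the multiscale approximation of curves by Lipschitz graphs (Jones, 1990; David and Semmes, 1993). The stopping rule behind Lemma 5 is in the spirit of Azzam and Villa (2021). Lemma 3(b) uses the entropy splitting of Csiszár et al. (1990). The first example in Appendix E adapts the recursive diamonds familiar from online Steiner trees (Alon and Azar, 1993).

### Contributions

All results hold under the assumptions of Section 3. In Section 4, we determine the minimum number of bots within constant factors, without and with reconfiguration. Theorem 2 is the main result, and Theorem 3 extends it to general capacities. In Section 5, we derive closed-form estimates for uniformly scattered loads. In Section 6, we find the order of the largest gain due to reconfiguration. Proofs are in the appendices.

## 3. Assumptions and notations

Bots move in the Euclidean plane at speed at most 1. They leave a depot $o$ at time 0 and must be back at time $T$. Collisions are ignored.

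There are $n$ loads, all available at time 0. Load $j$ has a pickup point $a_j$, a delivery point $b_j$, an integer *size* $p_j\ge1$ and a transport time $h_j>0$ with $h_j\ge|a_j-b_j|$. To carry it, $p_j$ bots must be at $a_j$ at a common start time $t_j$. They are released at $b_j$ at time $t_j+h_j$. Loads are carried one by one, except in Section 4.3.

With reconfiguration, bots join and separate anywhere and instantly. Without reconfiguration, the poly-robots are formed once and for all. A $p$-bot, made of $p$ bots, can then carry any load of size at most $p$.

We assume throughout that

$$T\ge2\tau,\qquad\text{where}\quad\tau=\max_j\big(|o-a_j|+h_j+|b_j-o|\big).\tag{1}$$

The main notations are as follows.

| Notation | Meaning |
|---|---|
| $P=\max_jp_j$ | Largest size |
| $H=\sum_jp_jh_j$ | Total bot time spent under load |
| $N_W$ | Minimum number of bots without reconfiguration |
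| $N_R$ | Minimum number of bots with reconfiguration |
| $f\asymp g$ | $f/g$ lies between two positive absolute constants |

Constants hidden in $O(\cdot)$ are also absolute.

**Example.** Put the depot at $(0,0)$, two loads of size 1 at $(4,\pm3)$ and a load of size 2 at $(8,0)$, with negligible transport times. A permanent 2-bot needs time 20 to handle them. Two bots that handle one small load each and meet at the large load need time 18. Section 6 shows that gains of this kind can accumulate over many sizes.

**Discussion of assumptions.** If a period is the duration of a round trip, condition (1) asks for at least two periods. The Euclidean distance is not essential: Theorem 2 holds for any metric between $|x-y|$ and $\lambda|x-y|$, such as the Manhattan distance, with its constant multiplied by $\lceil4\lambda\rceil$ (Appendix B.5).

## 4. Mathematical formulations

We describe each fleet by a network problem in which time plays no role.

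### 4.1. Without reconfiguration

Let $M_p$ be the length of a minimum spanning tree on the depot and the pickup points of the loads of size at least $p$. Let $M=\sum_{p=1}^PM_p$.

**Theorem 1 (Without reconfiguration)** *Under the assumptions of Section 3,*

$$\frac13\left(P+\frac{M+H}{T}\right)\le N_W\le32\left(P+\frac{M+H}{T}\right).$$

The proof, in Appendix A, is a standard tour-splitting argument.

### 4.2. With reconfiguration

Consider the complete graph on $\{0,\dots,n\}$, with $a_0=o$. Edge $e=ij$ has length $\ell_e=|a_i-a_j|$, and the variable $x_e$ represents the number of bots that use it. Write $\partial U$ for the set of edges with exactly one end in $U$. Let

$$
\begin{aligned}
L=\min\ &\sum_e\ell_ex_e\\
\text{subject to: }&\sum_{e\in\partial U}x_e\ge p_j&&\forall U\subseteq\{1,\dots,n\},\ \forall j\in U\\
&x_e\ge0&&\forall e.
\end{aligned}
\tag{2}
$$

The constraints say that $p_j$ bots can reach load $j$. They can be separated by minimum cut computations.

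**Theorem 2 (With reconfiguration)** *There is an absolute constant $C$ such that, under the assumptions of Section 3,*

$$\frac13\left(P+\frac{L+H}{T}\right)\le N_R\le C\left(P+\frac{L+H}{T}\right).$$

*A schedule meeting the upper bound can be computed in time polynomial in $n$ and $P$, with unit-cost real arithmetic.*

The proof is in Appendix B. The lower bound would remain valid if the $p_j$ bots could come to load $j$ at different times. Hence synchronization, including all the waiting that it causes, multiplies the fleet size by at most $3C$.

The upper bound is obtained in three steps. We first approximate unsynchronized routes, at all scales, by Lipschitz graphs. We then gather these graphs into a hierarchy of *sweeps*. In a sweep, bots advance abreast, so they can meet at little cost, and they are lent to smaller sweeps on the way. Finally, we schedule the hierarchy so that the losses at its successive levels form a convergent product.

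### 4.3. General capacities

Now consider $K$ load types. Type $k$ has a pickup point $a_k$, a delivery point $b_k$ and a demand $d_k\ge1$. In one trip, a $p$-bot carries up to $c_{pk}$ loads of type $k$, in a positive time $h_{pk}\ge|a_k-b_k|$. We keep only the pairs $(p,k)$ with $c_{pk}>0$, and assume that every type has one. We define $\tau$ as the longest round trip over these pairs. The model of Chaikovskaia, Gayon and Quilliot corresponds to round trips with $a_k=b_k=o$ and $h_{pk}=1$.

Put $H_{pk}=p\,h_{pk}\lceil d_k/c_{pk}\rceil$. On the complete graph on $\{0,\dots,K\}$, let

$$
\begin{aligned}
N_{LP}=\min\ &N\\
\text{subject to: }&\sum_pz_{pk}=1,\qquad N\ge\sum_pp\,z_{pk}&&\forall k\\
&\sum_{e\in\partial U}x_e\ge\sum_pp\,z_{pk}&&\forall U\subseteq\{1,\dots,K\},\ \forall k\in U\\
&NT\ge\sum_e\ell_ex_e+\sum_{p,k}H_{pk}z_{pk}\\
&x,z\ge0.
\end{aligned}
$$

**Theorem 3 (General capacities)** *In this model, if $T\ge2\tau$, then*

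$$\tfrac13N_{LP}\le N_R\le4C\,N_{LP}.$$

The proof is in Appendix C.

## 5. Minimum number of bots for the special case of uniformly scattered loads

We return to the model of Section 3. Let $d_k$ be the number of loads of size $k$, and define

$$G_R=\sqrt{\sum_{k=1}^Pk^2d_k},\qquad G_W=\sum_{k=1}^P\sqrt{d_k+\dots+d_P}.$$

**Theorem 4 (Square-root law)** *Fix the sizes and the horizon. Let the pickup points be independent and uniform in a square of area $A$ containing the depot. Delivery points and transport times may depend on them, provided that the assumptions of Section 3 hold almost surely. Then*

$$\mathbb E N_R\asymp P+\frac{\mathbb EH+\sqrt A\,G_R}{T},\qquad\mathbb E N_W\asymp P+\frac{\mathbb EH+\sqrt A\,G_W}{T}.$$

*The upper bounds also hold, without expectations, for arbitrary pickup points in the square.*

The proof is in Appendix D. The loads of size $k$ alone would give a travel term $k\sqrt{Ad_k}$. With reconfiguration, these terms combine like the standard deviations of independent variables: their squares add up.

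## 6. Reconfigurable versus non-reconfigurable fleet

By Theorems 1 and 2, every instance of Section 3 satisfies

$$\frac{N_W}{N_R}\asymp\frac{PT+H+M}{PT+H+L}.\tag{3}$$

We now determine how large this ratio can be.

**Theorem 5 (Value of reconfigurability)** *Under the assumptions of Section 3,*

$$N_W\le192\,(1+\ln P)\,N_R.$$

*Under those of Theorem 4,*

$$\mathbb EN_W=O\big(\sqrt{1+\ln P}\big)\,\mathbb EN_R.$$

*For every power of two $P$, each bound is attained up to an absolute constant by instances with arbitrarily large fleets.*

The proof is in Appendix E. Scattered pickup points thus produce a gain that does not diminish with the fleet size, even though all loads are available over the whole horizon. By (3), the gain is large only if $M$ dominates $PT$, $H$ and $L$. This requires many short transports and a wide range of sizes.

## 7. Conclusion

For identical bots in the plane, without time windows and with a horizon of at least two round trips, a network design program determines the size of a reconfigurable fleet within a constant factor. This gives an approximation algorithm, a square-root law, and the order of the value of reconfigurability.

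The constant $C$ produced by our proof is very large. The results describe how the fleet size scales, and for small $P$ the schedule of Theorem 1 has the better numerical guarantee. Finding a small constant is a natural next step. We also do not know whether Theorem 2 holds in every metric space, or in every planar network of aisles. Finally, reconfiguration times remain to be included.

## Appendix A. Proof of Theorem 1

We first define fractional schedules, which are also used in Appendix B.

A *plan* for a set $J$ of loads, with base $y$ and duration $D$, consists of start times $t_j$ and finitely many itineraries with positive real weights. An *itinerary* is a sequence of loads that one bot can attend at these start times, leaving $y$ at time 0 and returning by time $D$. The itineraries containing load $j$ must have total weight at least $p_j$. The *weight* of the plan is the sum of all weights.

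Since $h_j\ge|a_j-b_j|$, a subsequence of an itinerary is an itinerary. An itinerary may be divided into identical copies that share its weight.

**Lemma 1 (Slicing)** *Suppose that $|y'-a_j|+h_j+|b_j-y'|\le\rho$ for all $j\in J$. Let $m$ be a positive integer and $t>0$. A plan of weight $w$ and duration at most $mt$, with any base, yields a plan with base $y'$, weight at most $mw$ and duration $t+3\rho/2$.*

*Proof.* For $i=0,\dots,m-1$, take the loads that start in $[it,(i+1)t)$ and add $\rho/2-it$ to their start times. Give them a copy of every itinerary, restricted to these loads. Every pickup point is within $\rho/2$ of $y'$, so it is reached in time. Every load starts before $t+\rho/2$, and its bots can be back at $y'$ at most $\rho$ later. ∎

*Lower bound.* The poly-robots with at least $p$ bots visit all loads of size at least $p$, so there are at least $M_p/T$ of them. Summing over $p$ gives $N_W\ge M/T$. We also have $N_W\ge P$ and $N_W\ge H/T$.

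*Upper bound.* For each power of two $q\le P$, consider the loads with $q\le p_j<2q$. Let $h(q)$ be the sum of their transport times. One poly-robot with $\min(2q,P)$ bots can follow a doubled spanning tree, returning to $a_j$ after delivering load $j$. This takes time at most $2M_q+2h(q)$.

Slice this tour with $t=T/4$ and $\rho=\tau\le T/2$. Then at most $1+8(M_q+h(q))/T$ such poly-robots suffice within the horizon. Since $qM_q\le2\sum_{q/2<p\le q}M_p$, the number of bots is at most $4P+(32M+16H)/T$. ∎

## Appendix B. Proof of Theorem 2

In any schedule, the successive pickups of a bot form a closed walk from the depot of length at most $T$. The sum of these walks is feasible for (2). Hence $N_R\ge\max(P,L/T,H/T)$, which proves the lower bound.

For the upper bound, we choose units so that $\tau=1$.

### Appendix B.1. Combining plans

**Lemma 2** *If the set of all loads has a plan with base $o$, duration $T$ and weight $w$, then $N_R\le w$.*

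*Proof.* Write $j\prec j'$ if $t_j+h_j+|b_j-a_{j'}|\le t_{j'}$. This is a strict partial order whose chains are the itineraries. An itinerary meets an antichain at most once, so the sizes in an antichain sum to at most $w$. Replace each load $j$ by $p_j$ incomparable copies. By the theorem of Dilworth (1950), the copies can be covered by at most $w$ chains. Assign one bot to each chain. ∎

Let $w,V,D>0$. We say that $J$ has *profile* $(w,V,D)$ at $y$ if, for every $t>0$, it has a plan with base $y$, duration $D+t$ and weight at most $w+V/t$. We call $w$ the *width*, $V$ the *volume* and $D$ the *delay*. Increasing any of them preserves the property.

**Lemma 3** *Let $J_1,\dots,J_m$ be disjoint sets, where $J_i$ has profile $(w_i,V_i,D_i)$ at $y_i$.*

*(a) If all $y_i$ equal $y$, the union has profile $(\sum w_i,\sum V_i,\max D_i)$ at $y$.*

*(b) Replace each $J_i$ by a dummy load of real size $w_i$ and transport time $D_i$, picked up and delivered at $y_i$. If the dummy loads have a plan with base $y$, weight at most $w$ and duration $D$, then the union has profile $(w,\sum V_i,D)$ at $y$.*

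*(c) Let $J$ have profile $(w,V,D)$ at some point, and let $y'$ and $\rho$ be as in Lemma 1. For every $\varepsilon>0$, the set $J$ has at $y'$ the profile*

$$\big(w,\ (1+\varepsilon)V+(1+1/\varepsilon)wD,\ 3\rho/2\big).$$

*Proof.* (a) Run the plans in parallel.

(b) Order the dummy loads as in Lemma 2, and put $V=\sum V_i$. Let $\xi$ maximize $\sum_iV_i\ln\xi_i$ over the convex hull of the indicator vectors of chains. All $\xi_i$ are positive. The derivative at $\xi$ towards any chain $I$ is nonpositive, that is,

$$\sum_{i\in I}V_i/\xi_i\le V.\tag{4}$$

Given $t>0$, let $\theta_i=tV_i/(V\xi_i)$. By (4), these numbers sum to at most $t$ on every chain. Lengthen dummy load $i$ by $\theta_i$, and postpone it by the largest $\theta$-sum of a chain of its strict predecessors. Every chain is still an itinerary, now within duration $D+t$.

Add the chains of a convex combination representing $\xi$, scaled to total weight $V/t$. Dummy load $i$ now receives weight at least $w_i+V\xi_i/t=w_i+V_i/\theta_i$, for a time $D_i+\theta_i$. This suffices to run a plan for $J_i$ in its place.

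(c) Given $t>0$, let $m'=\lceil(1+1/\varepsilon)D/t\rceil$ and $t'=m't-D$. Then $t'\ge m't/(1+\varepsilon)$. Slice a plan of duration $D+t'=m't$ by Lemma 1. The new weight is at most

$$m'\left(w+\frac V{t'}\right)\le w+\frac{(1+1/\varepsilon)wD+(1+\varepsilon)V}{t}.\qquad∎$$

### Appendix B.2. From the linear program to lanes

We use two published results.

- Jain (2001): program (2) has an integer solution of length at most $2L$.
- Bang-Jensen et al. (1995): let a digraph with root 0 have in-degree at least out-degree at every other vertex, and let $\lambda_j$ be the maximum number of arc-disjoint paths from 0 to $j$. For every $P$, there are $P$ arc-disjoint arborescences rooted at 0, not necessarily spanning, such that each vertex $j$ lies in at least $\min(P,\lambda_j)$ of them.

Replace each edge of the integer solution by two opposite arcs, and apply the second result. Walk around each arborescence, and append a segment of length 4. We obtain $P$ polygonal *curves* of total length at most $8L+4P$. Each has its endpoints at distance 4, and each $a_j$ lies on at least $p_j$ of them.

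The *scales* are the numbers $1,1/4,1/16,\dots,\delta_0$, where $\delta_0$ is the largest power of $1/4$ not exceeding $1/n$. A *cell* of scale $\delta$ is a half-open square of the grid $\delta\mathbb Z^2$.

A *lane* is the graph of a piecewise linear 4-Lipschitz function over an interval of one coordinate axis, called its *direction*. The *measure* of a lane in a set is the length of the projection of their intersection on that axis.

We will assign lanes to each curve. Put $\eta=10^{-3}$. A curve *crosses* a cell $Q$ of scale $\delta$, in a given direction, if both of the following hold:

- The curve is within distance $7\delta$ of $Q$.
- One of its lanes with that direction is defined over the whole projection of $Q$ and has measure at least $\eta\delta$ in $Q$.

**Lemma 4** *Each curve, of length $\ell$, can be assigned finitely many lanes of total measure at most $324\ell$ with the following property. For every point $z$ of the curve and every scale $\delta$, the curve crosses a cell of scale $\delta$ within distance $7\delta$ of $z$.*

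*Proof.* An arc $\sigma$ is the restriction of the curve to a parameter interval. Write $|\sigma|$ for the length of its chord.

*Splitting.* Starting from the whole curve, split every arc of diameter at least $4\delta_0$ at a point that maximizes the distance $\rho$ to the nearer endpoint. Some point of the arc is equidistant from the endpoints, so $|\sigma|\le2\rho$. Hence $\operatorname{diam}\sigma\le|\sigma|+2\rho\le4\rho$. Both children of $\sigma$ therefore have chords of length at least $(\operatorname{diam}\sigma)/4\ge\delta_0$, and the process ends.

*Runs.* Partition the resulting binary tree into subtrees, called runs. The whole curve is the top of the first run. The children of an arc join its run if both their oriented chords make an angle of at most $30^\circ$ with the chord of the top. Otherwise the arc is *blocked*, and each child becomes the top of a new run.

The chords of the last arcs of a run form a polygonal line through the endpoints of all arcs of the run. Its edges are within $75^\circ$ of one oriented coordinate axis. Since $\tan75^\circ<4$, it is a lane.

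*Total measure.* For an arc $\sigma$ of a run, let $\pi(\sigma)$ be the length of the projection of its chord on the chord of the top. If $\sigma$ is blocked, with children $\sigma_1,\sigma_2$, then

$$|\sigma_1|+|\sigma_2|\ge\pi(\sigma)+(1-\cos30^\circ)\frac{\operatorname{diam}\sigma}4\ge\frac{31}{30}\pi(\sigma).$$

Over the last arcs of a run, the values $\pi(\sigma)$ sum to the chord length of the top. The unsplit arcs have total length $\ell$. So the sum $X$ of the chord lengths of all tops satisfies $X\le\ell+\frac{30}{31}X$, that is, $X\le31\ell$. The lanes have total length at most $X/\cos30^\circ\le36\ell$.

Extend each function by constants on both sides, over four times the length of its domain. The total measure is then at most $324\ell$.

*Crossing.* Follow the arcs containing $z$ down to the first one, $\sigma$, of diameter less than $4\delta$. It has a parent of diameter at least $4\delta$, so $\delta\le|\sigma|<4\delta$. Consider the lane of its run between the endpoints of $\sigma$. This piece has length less than $5\delta$, so it lies within $6.5\delta$ of $z$ and meets at most $14^2$ cells of scale $\delta$. Its measure is at least $\delta\cos75^\circ>\delta/4$.

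One of these cells therefore receives measure at least $\delta/784>\eta\delta$. The lane was extended by at least $\delta$ on each side, so it spans the projection of this cell. ∎

Let $\nu(Q)$ be the maximum, over the two directions, of the number of curves that cross $Q$ in that direction.

### Appendix B.3. A hierarchy of sweeps

We build a forest with two kinds of nodes. Each node $v$ has a cell of scale $\delta_v$ and center $y_v$, a *requirement* $r_v\in\{1,\dots,P\}$ and a *cost* $e_v\ge r_v\delta_v$.

**Groups.** Assign load $j$ to the cell containing $a_j$ whose scale is the smallest scale $\delta\ge h_j$. The loads assigned to one cell form a group $v$. Its requirement is their largest size, and its cost is $e_v=\delta_v\sum_{j\in v}p_j$. Since $\delta_v\le4h_j+1/n$ for $j\in v$, the groups have total cost at most $4H+P$.

**Sweeps.** To create a sweep $v$ on a cell $Q$, choose a direction attaining $\nu(Q)$. For each curve that crosses $Q$ in this direction, take a copy of one lane that witnesses the crossing, restricted to the projection of $Q$. Set $r_v=\nu(Q)$ and $e_v=r_v\delta_v$.

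Sort the values of these functions at each point, obtaining lanes $f_1\le\dots\le f_{r_v}$. Sorting preserves the Lipschitz constant and the total measure in every cell. Each sorted lane receives a *capacity*, a function on its domain that is initially equal to 1 and will only decrease.

At any stage, the *owner* of a cell $Q$ is the sweep, if any, created on the smallest cell containing $Q$, possibly $Q$ itself. The *mass* $\mu(Q)$ is the total measure in $Q$ of the owner's lanes, weighted by their current capacities. It is 0 if there is no owner.

Let $\Delta_v$ be the closed disc with center $y_v$ and radius $16\delta_v$. Let $s_v$ be the number of curves that meet it. For both kinds of nodes, $r_v\le s_v$.

**Construction.** We process the scales in decreasing order. Round $\delta$ has two steps.

1. Create a sweep on every cell $Q$ of scale $\delta$ with $\mu(Q)<\eta\nu(Q)\delta/2$.
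2. If $\delta<1$, let every node of scale $\delta$ *book* capacity from a larger sweep, as described below.

We maintain the following invariant at the end of round $\delta$:

$$\mu(Q)\ge\eta\nu(Q)\delta/4\quad\text{for every cell $Q$ of scale $\delta$.}\tag{5}$$

Let $v$ have scale $\delta<1$. By Lemma 4, each of the $s_v$ curves meeting $\Delta_v$ crosses a cell of scale $4\delta$ within $16\delta+28\delta=44\delta$ of $y_v$. There are at most $24^2$ such cells and two directions. Choose one of these cells, $R_v$, with $\nu(R_v)\ge s_v/1152$, and call it the *anchor* of $v$.

By (5), the anchor had an owner at the end of the previous round. This sweep is the *parent* of $v$. The *window* of $v$ is the projection of $R_v$ on the direction of the parent.

Capacities change only by constants on windows, and windows are grid intervals of nonincreasing lengths. Hence capacities are constant on the window of $v$ during this round. By (5), at the start of the round, the parent's lanes that meet $R_v$ have total capacity on this window at least

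$$\frac{\mu(R_v)}{4\delta}\ge\alpha s_v,\qquad\text{where }\alpha=\frac{\eta}{4608}.\tag{6}$$

Node $v$ books a total capacity $\beta r_v$ from these lanes, in proportion to their capacities at the start of the round. The booked amounts are subtracted on its window.

Here $\beta\le\eta/16$ is a positive absolute constant, chosen as follows. One booking takes at most a fraction $\beta/\alpha$ of a capacity. Over a given window, a lane meets at most six cells of scale $4\delta$, and each is the anchor of $O(1)$ nodes. So we can choose $\beta$ such that no capacity loses more than half of its value in a round.

After step 1, all cells of scale $\delta$ satisfy $\mu(Q)\ge\eta\nu(Q)\delta/2$. Therefore (5) holds after step 2, and the construction is well defined.

The roots of the forest are the nodes of scale 1. There are $O(1)$ of them, because all curves lie within distance 4 of the depot. Groups are leaves. Let $\omega_v\le P$ be the largest requirement among $v$ and its descendants.

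**Lemma 5** *The total cost $E=\sum_ve_v$ is $O(L+H+P)$. If $v$ is a child of $u$, then $\Delta_v\subseteq\Delta_u$. Every node satisfies $\omega_u\le r_u/\alpha$.*

*Proof.* Consider the total mass of the cells of the current scale. It starts at 0 and is unchanged when we pass to the next scale. By Lemma 4, it never exceeds $324(8L+4P)$, since the owner of a cell uses each original lane at most once.

Creating a sweep $v$ increases the total mass by at least $\eta e_v/2$. The booking of a node $v$ decreases it by at most $4\delta_v\beta r_v\le\eta e_v/4$. Hence

$$\frac\eta2\sum_{\text{sweeps}}e_v\le324(8L+4P)+\frac\eta4\Big(\sum_{\text{sweeps}}e_v+4H+P\Big),$$

which bounds $E$.

If $v$ is a child of $u$, then $\delta_v\le\delta_u/4$ and $R_v$ lies in the cell of $u$. Thus $|y_v-y_u|\le44\delta_v+\delta_u\le12\delta_u$, which gives $\Delta_v\subseteq\Delta_u$.

These inclusions imply $\omega_v\le s_v$. Capacities are at most 1, so (6) gives $s_v\le r_u/\alpha$. This holds for every child $v$ of $u$, and the last claim follows. ∎

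### Appendix B.4. Dividing a sweep into bands

Honoring all the bookings of a sweep at once may take more bots than the sweep has booked from its own parent. This loss would multiply along the hierarchy. We avoid it by running each sweep in narrow bands.

Fix an integer constant $B\ge16/(\alpha\beta)$. In a sweep $u$, call lane $f_i$ a *main lane* if $i$ is a multiple of $\lceil r_u/B\rceil$. There are at most $B$ main lanes. They divide the others into at most $B+1$ *bands* of consecutive lanes, each with fewer than $r_u/B$ lanes.

Let $v$ be a child of $u$. The lanes of $u$ that meet $R_v$ are consecutive. Indeed, a lane that misses $R_v$ stays on one side of it throughout the window, and so do all the lanes beyond it.

If $R_v$ meets a main lane, we say that $v$ is *attached*. Otherwise all lanes meeting $R_v$ belong to one band, and $v$ is a *head* of this band. Roots are also called heads.

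**Lemma 6** *Fix a band of a sweep $u$ and a number $\varphi>0$. For each head $v$ of the band, place at $y_v$ a dummy load of size $\varphi\omega_v$ and transport time $51\delta_v$. These loads have a plan with base $y_u$, weight at most $\varphi r_u/16$ and duration $O(\delta_u)$.*

*Proof.* Put weight $\varphi/(\alpha\beta)$ on each lane of the band. The total is at most $\varphi r_u/16$. The bots go to the beginnings of their lanes, advance abreast so that their common coordinate increases at rate $1/50$, and return to $y_u$. This takes time $O(\delta_u)$.

Identify the weight on a lane with the interval $(0,1]$. A booking that lowered its capacity from $\kappa$ to $\kappa'$ receives the part $(\kappa',\kappa]$. Bookings with overlapping windows receive disjoint parts. In total, head $v$ receives weight $\beta r_v\varphi/(\alpha\beta)\ge\varphi\omega_v$.

Passing over the window of $v$ takes time $200\delta_v$. Over this window, a lane meeting $R_v$ stays within $(44+4\sqrt2+4\sqrt{17})\delta_v<67\delta_v$ of $y_v$. The bots given to $v$ can thus gather at $y_v$, stay there for $51\delta_v$, and rejoin their lanes at the end of the window. ∎

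### Appendix B.5. Assembling the schedule

The *depth* of a node is the number of non-root heads among itself and its ancestors. Let $E_k$ be the total cost of the nodes of depth $k$.

The *family* $F(u)$ of a head $u$ consists of $u$ and the nodes reached from it by descending through attached children only. Families partition the forest, and depth is constant on each. Write $e(F(u))$ for the total cost of a family.

We serve the groups of each depth separately. Fix $g\ge0$. For a head $u$, let $J_u$ be the set of loads in the groups of depth $g$ in the subtree of $u$. Empty sets are ignored below.

**Lemma 7** *If the head $u$ has depth $g-i$, then $J_u$ has a profile $(4^{1-i}\omega_u,V_u,51\delta_u)$ at $y_u$, with*

$$V_u\le(1+2^{-i})\sum_cV_c+C_1\,2^{-i}e(F(u)).\tag{7}$$

*The sum is over the heads $c$ whose parent is in $F(u)$ and such that $J_c\ne\emptyset$. The constant $C_1$ is absolute.*

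*Proof.* We use induction on $i$. We first divide $J_u$ into *parts*, each located at a node of $F(u)$.

If $i=0$, the parts are the single loads $j$ of the groups $v\in F(u)$. Such a part has profile $(p_j,p_j\delta_v,4\delta_v)$ at $y_v$. The volumes sum to at most $e(F(u))$.

If $i\ge1$, form one part for each band of each sweep $v\in F(u)$, by uniting the sets $J_c$ of its heads. Apply the induction hypothesis, Lemma 6 with $\varphi=4^{2-i}$, and Lemma 3(b). The part has width $4^{-i}r_v$ and delay $O(\delta_v)$ at $y_v$. The volumes of all parts sum to $\sum_cV_c$.

In both cases, a part located at $v$ has width at most $4^{-i}r_v$ and delay $O(\delta_v)$. Over the parts located at $v$, the products of width and delay sum to $O(4^{-i}e_v)$.

Round each width up to a power of two, allowing negative exponents. For a rounded width $q$, let $F_q$ consist of the nodes that carry a part of this width, together with their ancestors in $F(u)$. Then

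$$q<2\cdot4^{-i}\omega_v\qquad\text{for all }v\in F_q.\tag{8}$$

Take the main lanes of each sweep in $F_q$ and join them to its center. For each $v\in F_q\setminus\{u\}$, join $y_v$ to a main lane of its parent. This costs $O(\delta_v)$ because $v$ is attached. We obtain a connected network of length $O(\sum_{v\in F_q}\delta_v)$ that contains the centers of all nodes of $F_q$.

One itinerary of weight $q$ can tour this network from $y_u$ and stop at every part of rounded width $q$ for the length of its delay. Let $D_q$ be its duration. By Lemma 3(b), the union of these parts has width $q$, delay $D_q$ and the same total volume.

The powers of two that satisfy (8) sum to at most $4^{1-i}\omega_v$, and $\omega_v\delta_v\le e_v/\alpha$ by Lemma 5. Adding the travel and the stops, we get

$$\sum_qqD_q=O\big(4^{-i}e(F(u))\big).$$

A load of $J_u$ has its pickup point in $\Delta_u$ and a transport time at most $\delta_u$. Its round trip from $y_u$ thus takes at most $34\delta_u$. For each $q$, apply Lemma 3(c) with $\rho=34\delta_u$ and $\varepsilon=2^{-i}$. Then unite the results by Lemma 3(a).

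The delay becomes $51\delta_u$, and the width is at most $4^{1-i}\omega_u$. The volume is $1+2^{-i}$ times that of the parts, plus $(1+2^i)\sum_qqD_q$. This proves (7). None of the implied constants depends on $i$ or on $C_1$. ∎

Since $\prod_{i\ge0}(1+2^{-i})<5$, iterating (7) shows that the volumes at the roots sum to at most

$$5C_1\sum_{i=0}^g2^{-i}E_{g-i}.$$

Their widths sum to $O(4^{-g}P)$, and their delays equal 51. Summing over $g$, we have partitioned all loads into sets of total width $O(P)$ and total volume at most $10C_1E=O(L+H+P)$.

Apply Lemma 3(c) to each set with $y'=o$ and $\rho=\varepsilon=1$, then apply Lemma 3(a). The set of all loads has profile

$$\big(O(P),\ O(L+H+P),\ 3/2\big)$$

at the depot. Take $t=T-3/2\ge T/4$. Lemma 2 gives $N_R=O(P+(L+H)/T)$, as required.

For a metric between $|x-y|$ and $\lambda|x-y|$, the Euclidean values of $L$ and $\tau$ are no larger than the new ones. Multiply all start times of the Euclidean schedule by $\lambda$. The result is a plan of duration $\lambda T$ in the new metric. Lemmas 1 and 2 hold in any metric, so we can slice this plan with $t=T/4$ and $m=\lceil4\lambda\rceil$.

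### Appendix B.6. Running time

We may assume $x_e\le P$ and round edge lengths up to multiples of $1/n^2$. This adds at most $P$ to $L$. Jain's algorithm is polynomial, and so is the arborescence packing (Post and Swamy, 2015).

There are $O(\log2n)$ scales, $O(n^2)$ relevant cells and $O(n(L+P))$ arcs, with $L\le nP$. The lanes and the forest are therefore built in polynomial time.

All volumes lie between $\delta_0$ and a polynomial in $n$ and $P$. In Lemma 3(b), inequality (4) gives $\xi_i\ge V_i/V$, and the objective is strongly concave with modulus $\min_iV_i$. Linear optimization over chains is a longest path problem. The ellipsoid method (Grötschel et al., 1988) thus finds every $\xi_i$ within a factor $1+1/n$ in polynomial time. Using these values multiplies the volume by $1+O(1/n)$. Each load goes through $O(\log2n)$ applications of the lemma, so the total loss is a constant factor.

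Starting from $t=T-3/2$, each application of Lemma 3 calls each of its constituent plans once. We record only the start times. The chain cover of Lemma 2 is then found by bipartite matching. ∎

## Appendix C. Proof of Theorem 3

*Lower bound.* Take an optimal schedule and put $\bar c_{pk}=\min(c_{pk},d_k)$. Among the configurations used for type $k$, choose the one, $p$, that minimizes $ph_{pk}/\bar c_{pk}$. Set $z_{pk}=1$. The bot time spent on type $k$ is at least $d_kph_{pk}/\bar c_{pk}\ge H_{pk}/2$. Thus $\sum H_{pk}z_{pk}\le2N_RT$.

The routes of the bots give a vector $x$ of length at most $N_RT$ that satisfies the cut constraints. So $N=3N_R$ is feasible.

*Upper bound.* Take an optimal solution of the linear program, and put $\bar p_k=\sum_ppz_{pk}$ and $\bar H_k=\sum_pH_{pk}z_{pk}$. The mean of $p/\bar p_k+H_{pk}/\bar H_k$ under the weights $z_{pk}$ is 2. Hence some configuration satisfies both $p\le2\bar p_k$ and $H_{pk}\le2\bar H_k$.

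Serve type $k$ by $\lceil d_k/c_{pk}\rceil$ trips in this configuration, and regard each trip as one load of Section 3. The vector $2x$, completed by edges of length zero between trips of the same type, is feasible for (2). The new instance has largest size at most $2N_{LP}$ and satisfies $L+H\le2N_{LP}T$. Theorem 2 gives $N_R\le4CN_{LP}$. ∎

## Appendix D. Proof of Theorem 4

By scaling, assume $A=1$. We show that $L\le8G_R$ for all positions, and that $\mathbb EL\ge G_R/12$ for uniform ones.

*Upper bound on $L$.* Let $m=\lceil G_R\rceil$, so that $P\le m\le2G_R$. Take $m$ paths from the depot. Path $i$ goes to the left side of the square and crosses it horizontally at height $i/m$. Its length is less than 3.

For each load $j$, the $p_j$ nearest horizontal lines are within $p_j/m$ of $a_j$. Let these paths make a detour to $a_j$. They then define a solution of (2), so

$$L\le3m+\frac2m\sum_jp_j^2\le8G_R.$$

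*Lower bound on $\mathbb EL$.* Number the loads by nonincreasing size, and put $\rho_j=p_j/(6G_R)$. Call $j$ *isolated* if $|a_j-o|>\rho_j$ and $|a_j-a_i|>2\rho_i$ for all $i<j$. This fails with probability at most $5\pi\sum_i\rho_i^2=5\pi/36<1/2$.

The discs of radius $\rho_j$ around the isolated pickup points are disjoint. For an isolated load $j$ and $0<\rho<\rho_j$, the constraints of (2) force edges of total value at least $p_j$ to cross the circle with center $a_j$ and radius $\rho$. Integrating over $\rho$, the solution has length at least $p_j\rho_j$ in this disc. Hence

$$\mathbb EL\ge\frac12\sum_jp_j\rho_j=\frac{G_R}{12}.$$

*Spanning trees.* We use a result of Goemans and Bertsimas (1993). If lengths are metric and $x\ge0$ has value at least 1 on every cut that separates a set of terminals, then a minimum spanning tree on the terminals has length at most $2\sum_e\ell_ex_e$.

Thus, for unit sizes, the minimum spanning tree has length between $L$ and $2L$. Apply the two bounds above to the loads of size at least $k$, with their sizes replaced by 1, and sum over $k$. We get $M\le16G_W$ for all positions and $\mathbb EM\ge G_W/12$ for uniform ones. Theorems 1 and 2 complete the proof. ∎

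## Appendix E. Proof of Theorem 5

### Appendix E.1. Arbitrary pickup points

Let $x$ be optimal for (2). The result of Goemans and Bertsimas, applied to $x/p$, gives $M_p\le2L/p$. Hence $M\le2(1+\ln P)L$, and the upper bound follows from Theorems 1 and 2.

For tightness, let $P=2^k$ and $m\ge1$. We construct finite point sets $Z_0,\dots,Z_k$ in turn. Write $X_i$ for the set of abscissas of $Z_0\cup\dots\cup Z_i$. At stage $i$, consider the $m2^i$ functions on $[0,1]$ given by

$$f_{l,\sigma}(x)=\frac lm+\sum_{s=1}^i\sigma_s3^{-s}\operatorname{dist}(x,X_{s-1}),\qquad0\le l<m,\quad\sigma\in\{0,1\}^i.$$

Two of them with the same $\sigma$ differ by a nonzero constant. If $\sigma\ne\sigma'$, each slope of the difference has the form $\sum_s\pm(\sigma_s-\sigma'_s)3^{-s}$ and is nonzero. So the graphs meet in finitely many points.

Their union therefore contains finitely many disjoint closed segments of total length at least $\frac34m2^i$. Let $Z_i$ consist of points spaced by $\varepsilon$ along these segments. For small $\varepsilon$, all distances in $Z_i$ are at least $\varepsilon$. Any tree in the plane through $Z_i$ has length at least $\varepsilon/2$ in the disc of radius $\varepsilon/2$ around each point, and hence total length at least $m2^i/4$.

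Place a load of size $P/2^i$ at every point of $Z_i$. Take $b_j=a_j$, and transport times so small that $H\le1$. Put the depot at the origin and let $T=10$, so that (1) holds.

A point of $Z_i$ lies on at least $2^{k-i}$ of the $mP$ graphs of stage $k$, because the later terms vanish at its abscissa. Each of these graphs, joined to the depot, has length at most 4. Hence $L\le4mP$. On the other hand,

$$M\ge\sum_{i=0}^k\frac P{2^{i+1}}\cdot\frac{m2^i}4=\frac{(k+1)mP}8,\qquad L\ge\frac{PM_P}2\ge\frac{mP}8.$$

By Theorems 1 and 2, $N_R\asymp mP$ and $N_W=\Omega((k+1)mP)$. The integer $m$ is arbitrary.

### Appendix E.2. Uniform pickup points

The Cauchy–Schwarz inequality gives

$$G_W^2\le\Big(\sum_{p=1}^P\frac1p\Big)\sum_{p=1}^Pp\,(d_p+\dots+d_P)\le(1+\ln P)\,G_R^2.$$

The upper bound follows from Theorem 4.

For tightness, let $P=2^k$, $A=1$, $T=10$ and $b_j=a_j$, with transport times so small that $H\le1$. Take $m4^i$ loads of size $P/2^i$ for $i=0,\dots,k$. Then

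$$G_R=P\sqrt{m(k+1)},\qquad G_W\ge\frac{(k+1)P\sqrt m}2.$$

By Theorem 4, $\mathbb EN_R\asymp G_R$ and $\mathbb EN_W/\mathbb EN_R=\Omega(\sqrt{k+1})$ for every $m\ge1$. ∎

## References

N. Alon and Y. Azar. On-line Steiner trees in the Euclidean plane. *Discrete & Computational Geometry*, 10:113–121, 1993.

J. Azzam and M. Villa. Quantitative comparisons of multiscale geometric properties. *Analysis & PDE*, 14(6), 2021.

J. Bang-Jensen, A. Frank, and B. Jackson. Preserving and increasing local edge-connectivity in mixed graphs. *SIAM Journal on Discrete Mathematics*, 8(2):155–178, 1995.

J. Beardwood, J. H. Halton, and J. M. Hammersley. The shortest path through many points. *Proceedings of the Cambridge Philosophical Society*, 55:299–327, 1959.

P. Bergé, M. Chaikovskaia, J.-P. Gayon, and A. Quilliot. Approximation algorithms for job scheduling with reconfigurable resources. arXiv:2401.00419, 2024.

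M. Chaikovskaia, J.-P. Gayon, and A. Quilliot. Optimization of a fleet of reconfigurable robots. Manuscript.

I. Csiszár, J. Körner, L. Lovász, K. Marton, and G. Simonyi. Entropy splitting for antiblocking corners and perfect graphs. *Combinatorica*, 10(1):27–40, 1990.

G. David and S. Semmes. *Analysis of and on Uniformly Rectifiable Sets*. American Mathematical Society, 1993.

R. P. Dilworth. A decomposition theorem for partially ordered sets. *Annals of Mathematics*, 51(1):161–166, 1950.

M. Drexl. Synchronization in vehicle routing: a survey of VRPs with multiple synchronization constraints. *Transportation Science*, 46(3):297–316, 2012.

L. Few. The shortest path and the shortest road through $n$ points. *Mathematika*, 2:141–144, 1955.

G. N. Frederickson, M. S. Hecht, and C. E. Kim. Approximation algorithms for some routing problems. *SIAM Journal on Computing*, 7(2):178–193, 1978.

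M. X. Goemans and D. J. Bertsimas. Survivable networks, linear programming relaxations and the parsimonious property. *Mathematical Programming*, 60:145–166, 1993.

M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

K. Jain. A factor 2 approximation algorithm for the generalized Steiner network problem. *Combinatorica*, 21(1):39–60, 2001.

P. W. Jones. Rectifiable sets and the traveling salesman problem. *Inventiones Mathematicae*, 102:1–15, 1990.

I. Post and C. Swamy. Linear programming-based approximation algorithms for multi-vehicle minimum latency problems. In *Proceedings of the 26th ACM-SIAM Symposium on Discrete Algorithms*, 2015.

S. L. Smith and F. Bullo. The dynamic team forming problem: throughput and delay for unbiased policies. *Systems & Control Letters*, 58:709–715, 2009.

R. Soares, A. Marques, P. Amorim, and S. N. Parragh. Synchronisation in vehicle routing: classification schema, modelling framework and literature review. *European Journal of Operational Research*, 313(3):817–840, 2024.

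B. Zhao, J. Puchinger, and R. Leus. The dial-a-ride problem with synchronized visits. arXiv:2601.00498, 2026.
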